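\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\mbox{\ \ \ }\rule{6pt}{7pt}\bigskip}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill\qed}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\title{Socially Stable Matchings in Unbalanced Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching in a two-sided market is socially stable if no man and woman who know each other would both rather be together. We ask how much this relaxation of stability enlarges the set of outcomes of a typical market. There are $n$ men and $n+k$ women with independent, uniformly random, complete preference lists, where $k\geq1$ and $k=n^{\kappa+o(1)}$ for a fixed $\kappa\in[0,1)$. Each man and woman know each other independently with a fixed probability $p\in(0,1)$. Under ordinary stability, one extra woman is known to push the average rank of the women's partners up to $n^{1-o(1)}$. We prove that under social stability the best average rank for the women is, with high probability,
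\[
n^{1-(1-\kappa)\alpha+o(1)},\qquad\text{where $\alpha\in(0,1)$ solves}\quad\frac{\sin\pi\alpha}{\pi\alpha}=p .
\]
More generally, we determine, up to factors $n^{o(1)}$, all pairs of average ranks that socially stable matchings attain. With one extra woman there is a phase transition at $p=2/\pi$. Above it every socially stable matching favors the men by a polynomial factor, and below it the advantage can be reversed.
\end{abstract}

\section{Introduction}

Two agents can abandon a proposed matching only if they can find each other. In a large market many pairs cannot, and so the stability notion of Gale and Shapley~\cite{GS} guards against deviations that will never occur. Askalidis, Immorlica and Pountourakis~\cite{AIP} modeled this with a {\it social graph}: a clearinghouse may match any pair, but only pairs joined in the graph may block. They showed that a socially stable matching of maximum size is {\sf NP}-hard to find, gave a $\frac32$-approximation, and showed that this ratio is optimal under the unique games conjecture. The model was extended to hospitals and residents in~\cite{AIKMP}. A related model, in which agents hear of opportunities through their friends' matches, is studied in~\cite{AV,HW}.

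These results concern the worst case. They leave open the question that makes the model attractive to a market designer: in a typical market, how much freedom does limited communication provide? The question is most pointed where ordinary stability provides none. Suppose that $n$ men and $n$ women have uniformly random preferences. Pittel~\cite{P89,P92} showed that either side can be given partners of average rank about $\log n$, and that the two average ranks have product about $n$ in every stable matching. Ashlagi, Kanoria and Leshno~\cite{AKL} discovered that one extra woman removes this choice. The men then have average rank about $\log n$, and the women about $n/\log n$, in {\it every} stable matching; see also~\cite{P19,CT}. Kanoria, Min and Qian~\cite{KMQ} showed that this advantage of the short side survives when lists are incomplete, as long as their length is well above $\log^2n$. In their model a missing pair can neither block nor be matched. Under social stability it can still be matched, and this changes the answer.

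In this paper we answer the question, on the polynomial scale, for uniformly random preferences and a social graph that contains each pair independently with a fixed probability $p\in(0,1)$. Let $\alpha\in(0,1)$ solve $\sin(\pi\alpha)/(\pi\alpha)=p$. With $n^{\kappa+o(1)}$ extra women (at least one, and with $\kappa<1$), the average ranks of men and women in socially stable matchings are, with high probability and up to factors $n^{o(1)}$, exactly the pairs
\[
(n^{a},\,n^{1-a}),\qquad 0\leq a\leq(1-\kappa)\alpha .
\]
Ordinary stability allows only $a=0$. Thus any constant fraction of missing links makes a polynomial gain possible for the long side. The gain also responds sharply to the first missing links, since $\alpha\sim\sqrt{6(1-p)}/\pi$ as $p\to1$. The effect of competition does not disappear, however: for every $p>0$, a single extra woman still keeps the average rank of the whole long side polynomially large.

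The exponent comes from a chain reaction. A single woman prefers every man she knows to her fate, so each of these men must get someone he likes more than her. A man who has to be matched near the top of his list has few choices, and his partner will usually rank him poorly. She is then a threat in turn. The designer picks one partner for each such man, but has to answer all the threats of each such woman. This gives a recursion that alternates minima and sums on a random tree, and it can be solved exactly. Containing the reaction in a market where men have rank about $R$ takes about $R^{1/\alpha}$ specially chosen couples for each single woman, and only $n$ couples are available.

Passing to a Poisson tree and solving a distributional recursion there is the objective method of Aldous and Steele~\cite{AS,AB}. Holroyd, Martin and Peres~\cite{HMP} used such a tree for ordinary stable matchings, and stable laws are the classical fixed points of recursions with sums~\cite{DL}. We also use the analysis of deferred acceptance by deferred decisions~\cite{KMP}, and the truncation of lists as in~\cite{CT}. To our knowledge the recursion and its exponent are new. The usual local limit argument does not suffice for them, because the chain reaction has nearly linear size and the designer sees the entire market. Most of our work goes into this transfer, in both directions.

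\section{Preliminaries}

There is a set $M$ of $n$ men and a set $W$ of $n+k$ women. Each agent ranks the whole opposite side in an independent, uniformly random order, and prefers any partner to being single. The social graph $G$ contains each pair $(m,w)\in M\times W$ independently with probability $p$; we call these pairs {\it edges}. A pair {\it blocks} a matching $\mu$ if its members prefer each other to their situations in $\mu$. The matching is {\it socially stable} if no edge blocks it. Pairs that are not edges may belong to $\mu$.

Let $r_M(\mu)$ be the average, over the matched men, of the rank that they give their partners, with rank $1$ being best. Define $r_W(\mu)$ likewise. Throughout, $p\in(0,1)$ and $\kappa\in[0,1)$ are fixed, $k\geq1$, and $k=n^{\kappa+o(1)}$. We write whp for ``with probability tending to $1$ as $n\to\infty$''. The function $\sin(\pi t)/(\pi t)$ decreases from $1$ to $0$ on $(0,1)$, so it takes the value $p$ at a unique point $\alpha$.

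\begin{theorem}\label{main}
The set of points $(\log_n r_M(\mu),\log_n r_W(\mu))$, where $\mu$ ranges over the socially stable matchings, converges in probability, in the Hausdorff distance, to the segment
\[
\{(a,1-a):0\leq a\leq(1-\kappa)\alpha\}.
\]
\end{theorem}

\paragraph{Example}
Let $m_1$ rank $w_1,w_3,w_2$ and let $m_2$ rank $w_2,w_1,w_3$, in these orders. Let $w_1$ prefer $m_2$ and let $w_2$ prefer $m_1$. The only stable matching is $\{(m_1,w_1),(m_2,w_2)\}$, in which both men get their first choice. The matching $\{(m_1,w_2),(m_2,w_1)\}$ gives both matched women their first choice, and is blocked only by $m_1$ and the single woman $w_3$. It is socially stable if these two are strangers.

\paragraph{Scores}
We generate the preferences from independent scores $x_{mw}$, uniform on $[0,n]$, and $y_{mw}$, uniform on $[0,1]$. Men prefer smaller $x$ and women prefer smaller $y$. Given a matching, $x_m$ and $y_w$ are the scores that $m$ and $w$ give their partners. A single woman has $y_w=1$. A pair lies in the {\it box} $(s,h)$ if $x_{mw}\leq s$ and $y_{mw}\leq h$. There is a constant $C_0$ such that, whp, the following hold for all $s\in(0,n]$ and $h\in(0,1]$.
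\begin{enumerate}
\item[(D1)] Every agent is in at most $C_0(sh+\log n)$ and at least $sh/C_0-C_0\log n$ pairs of the box $(s,h)$.
\item[(D2)] If $s\geq1$ and $h\geq1/n$, the box contains at most $C_0(nsh+\log n)$ pairs.
\item[(D3)] If $s\geq1$ and $h\geq1/n$, any set of men and set of women, both larger than $C_0n\log n/(sh)$, are joined by an edge in the box.
\end{enumerate}
It suffices to check $O(\log^2n)$ boxes with dyadic sides. The first two properties follow from Chernoff bounds. For the third, there are at most $(2n)^{2z}$ choices of two sets of size $z$, and each has no such edge with probability at most $e^{-pz^2sh/n}$. By (D1), the ranks of matched agents agree with $x_m$ and $ny_w$ up to a constant factor and an additive $O(\log n)$.

The first lemma is a coarse version of Pittel's product law~\cite{P92}.

\begin{lemma}\label{product}
Assume (D1)--(D3). Every matching with at least $n/2$ pairs has $r_Mr_W=\Omega(n/\log^2n)$. Every socially stable matching leaves $O(\log n)$ men single and has $r_Mr_W=O(n\log^3n)$.
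\end{lemma}

\begin{proof}
In at least half of the pairs of a matching, the man's rank is at most $4r_M$ and the woman's is at most $4r_W$. These pairs lie in a box with $s=O(r_M+\log n)$ and $h=O((r_W+\log n)/n)$. If there are at least $n/4$ of them, (D2) gives $sh=\Omega(1)$, which proves the first claim.

In a socially stable matching no edge joins two single agents, and single women outnumber single men. So (D3) for the box $(n,1)$ bounds the number of single men. For the last claim we may assume that $r_M,r_W\geq\log^2n$. Summing the scores over dyadic ranges, we find $s\geq1$ and $h\geq1/n$ such that the set $A$ of matched men with $x_m>s$ and the set $B$ of matched women with $y_w>h$ satisfy
\[
s|A|=\Omega(nr_M/\log n),\qquad h|B|=\Omega(r_W/\log n).
\]
An edge between $A$ and $B$ in the box $(s,h)$ would block. Hence $sh|A||B|\leq C_0n^2\log n$ by (D3), and the claim follows.
\end{proof}

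\paragraph{The tree}
It will be useful to set some strangers aside. Fix $\delta\in[0,1-p)$, and independently declare each non-edge {\it reserved} with probability $\delta/(1-p)$. A pair is then unreserved with probability $\sigma=1-\delta$.

The random tree $\T$ has man-nodes and woman-nodes, each with a positive {\it mark}. The children of a man-node of mark $x$ are woman-nodes, called its {\it options}. Their marks form a Poisson process of intensity $\sigma x$ on $(0,\infty)$. The children of a woman-node of mark $y$ are man-nodes, called its {\it rivals}. Their marks form a Poisson process of intensity $py$. All these processes are independent. The law of $\T$ is {\it scale invariant}: multiplying the marks of all man-nodes by a constant, and dividing those of all woman-nodes by the same constant, gives the tree for the rescaled root.

A {\it plan} is a subtree that contains the root, exactly one option of each of its man-nodes, and all rivals of each of its woman-nodes. A plan with {\it cutoff} $X$ omits the rivals of mark greater than $X$. A man-node and its options are in the same {\it generation}. Generations are numbered from $1$, except that a woman-node at the root is in generation $0$. A plan of {\it length} $d$ is cut off after generation $d$.

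For $\gamma\in(0,1)$ we always write
\[
\beta=\frac1\gamma,\qquad
\rho=\frac p\sigma\,\Gamma(1-\gamma)\Gamma(1+\gamma)=\frac p\sigma\cdot\frac{\pi\gamma}{\sin\pi\gamma}.
\]
When $\sigma=1$, we have $\rho>1$ exactly if $\gamma>\alpha$. Let $S$ be a positive stable variable with $\E e^{-tS}=e^{-t^\gamma}$.

\begin{lemma}\label{stable}
Give the points $\xi$ of a Poisson process of intensity $\lambda$ on $(0,\infty)$ independent weights.
\begin{enumerate}
\item[(a)] If the weight of $\xi$ has the law of $\xi^{-\beta}V$, where $V\geq0$ and $\E V^\gamma<\infty$, then the sum of the weights has the law of $(\lambda\Gamma(1-\gamma)\E V^\gamma)^\beta S$.
\item[(b)] If the weight of $\xi$ has the law of $\xi^\beta V$, where $0<\E V^{-\gamma}<\infty$, then the $\gamma$-th power of the smallest weight is exponential with mean $1/(\lambda\E V^{-\gamma})$.
\end{enumerate}
Moreover, $\E S^{-\gamma}=1/\Gamma(1+\gamma)$.
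\end{lemma}

\begin{proof}
The Laplace exponent of the sum in (a) is
\[
\lambda\int_0^\infty\E\bigl(1-e^{-t\xi^{-\beta}V}\bigr)\,d\xi=\lambda\Gamma(1-\gamma)t^\gamma\,\E V^\gamma .
\]
In (b), the number of weights that are at most $v$ is Poisson with mean $\lambda\int_0^\infty\Pr(\xi^\beta V\leq v)\,d\xi=\lambda v^\gamma\E V^{-\gamma}$. Finally, $\E S^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty t^{\gamma-1}e^{-t^\gamma}dt=1/\Gamma(1+\gamma)$.
\end{proof}

\paragraph{Exploring the market}
Fix a horizon $R\leq n/2$. To {\it expose} an agent is to reveal all its unreserved pairs with $x\leq R$, including their scores and whether they are edges. About its other pairs we learn only that they are not of this kind. Given a box $(X,H)$ with $X\leq R$, a {\it box pair} is an unreserved pair in that box. An agent is {\it fresh} if it is unexposed and is in no box pair with an exposed agent. Put $\Delta=C_0(XH+\log n)$.

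A {\it trial} starts from a fresh agent with a given mark, at most $X$ for a man and at most $H$ for a woman. It grows a tree breadth-first to a given depth $D\geq1$, exposing every agent that it reaches.
\begin{itemize}
\item The options of a man $m$ of mark $x$ are the women $w$ for which $(m,w)$ is a box pair and $x_{mw}<x$. Such a woman gets the mark $y_{mw}$.
\item The rivals of a woman $w$ of mark $y$ are the men $m$ for which $(m,w)$ is an edge in the box and $y_{mw}<y$. Such a man gets the mark $x_{mw}$.
\end{itemize}
The trial is aborted if an exposure reveals a new box pair whose other end was not fresh just before, or if the exposed agent is in more than $\Delta$ box pairs. If it is not aborted, its tree consists of distinct, previously unexposed agents. It then contains all the options and rivals that its nodes of depth less than $D$ have in the market.

\begin{lemma}\label{couple}
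Fix $\epsilon>0$ with $k\leq n^{1-\epsilon}$, and suppose that $\Delta^D=n^{o(1)}$. Condition on any history in which at most $n^{1-\epsilon}$ agents have been exposed or deleted from the market, no exposed agent is in more than $\Delta$ box pairs, and nothing is known about the pairs of two remaining unexposed agents. A trial exposes $n^{o(1)}$ agents. It can be coupled with $\T$ so that, with probability $1-o(1)$ uniformly in the history, it is not aborted and agrees to depth $D$ with the tree obtained from $\T$ by deleting man-nodes of mark above $X$ and woman-nodes of mark above $H$, with their descendants.
\end{lemma}

\begin{proof}
There are at most $\Delta^{D+1}=n^{o(1)}$ exposures. At each one, the other side has $n+O(n^{1-\epsilon})$ unexposed agents. Each of them independently forms a box pair with the current agent with probability $\sigma XH/n$. Such a pair has uniform scores in the box and is an edge with probability $p/\sigma$. These pairs are therefore within total variation distance $O(\Delta^2n^{-\epsilon})$ of a Poisson process of intensity $\sigma$ on the box, in which edges have intensity $p$. Restricting this process gives the offspring laws of $\T$. Only $O(\Delta n^{1-\epsilon})$ agents are not fresh, so one of them is hit with probability $O(\Delta^2n^{-\epsilon})$. The degree exceeds $\Delta$ with probability $O(1/n)$ if $C_0$ is large enough. Summing over the exposures proves the lemma.
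\end{proof}

\section{Existence Results}\label{sec:exist}

In this section we construct the matchings promised by Theorem~\ref{main}. Fix $0<a<(1-\kappa)\alpha$, and let the horizon be $R=n^a$. Choose $\gamma<\alpha$ with $a<(1-\kappa)\gamma$. Then choose $\delta>0$ so small that $\rho<1$, and $\epsilon>0$ with $\kappa+a\beta<1-2\epsilon$.

The idea is to decide in advance which women stay single, and to surround them with a small set of couples that absorbs their threats. A {\it shield} consists of a set $Z$ of $k$ women and a matching $\nu$ that avoids $Z$ and has $y_{mw}\leq\frac12$ on all its pairs. We put $h_w=1$ for $w\in Z$, $h_w=y_{mw}$ for $(m,w)\in\nu$, and $h_w=0$ for all other women. The {\it shield agents} are the women in $Z$ and the agents matched by $\nu$. The shield is {\it closed up to $X$} if all pairs of $\nu$ have $x_{mw}<X$ and
\begin{equation}\label{closed}
(m,w)\in E(G),\ \ x_{mw}\leq X,\ \ y_{mw}<h_w
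\quad\Longrightarrow\quad
\text{$m$ is a shield man and }x_{m\nu(m)}<x_{mw}.
\end{equation}
Shields are assembled from plans, so we first show that $\T$ has small plans.

\begin{lemma}\label{small}
There are constants $c,C>0$ with the following property for all $X,y>0$. If the root of $\T$ is a woman-node of mark $y$, then with probability at least $c$ there is a finite plan with cutoff $X$ and depth at most $C\log(2+Xy)$ in which the marks $h$ of the non-root woman-nodes satisfy
\begin{equation}\label{good}
\max h\leq y/2,\qquad\sum(1+Xh)\leq2(Xy)^\beta .
\end{equation}
\end{lemma}

\begin{proof}
By scale invariance assume $y=1$. Choose $\theta>1$ with $\theta^\gamma\rho<1$. In generation $g\geq1$, charge $\theta^{g-1}x^{-\beta}$ for a man-node of mark $x$ and $\theta^{g-1}h^\beta$ for a woman-node of mark $h$. Let $V_i$ be the least cost of a plan of length $i$, without cutoff, rooted at a man-node. Then $V_0=0$, and at a man-node of mark $x$,
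\[
V_i=x^{-\beta}+\min_{\text{options}}\Bigl(h^\beta+\theta\sum_{\text{rivals}}V_{i-1}\Bigr).
\]
Write $V_i(x)$ for this variable. It has the law of $x^{-\beta}V_i(1)$. Put $e_i=\E V_i(1)^\gamma$.

By Lemma~\ref{stable}(a), the bracket has the law of $h^\beta(1+b^\beta S)$, where $b=\theta^\gamma p\Gamma(1-\gamma)e_{i-1}$. By part (b), when $x=1$ the $\gamma$-th power of the minimum is exponential with mean
\[
f(b)=\frac1{\sigma\,\E(1+b^\beta S)^{-\gamma}} .
\]
Since $t\mapsto t^\gamma$ is subadditive, $e_i\leq1+f(b)$. The function $f$ is increasing, and $f(b)/b\to\Gamma(1+\gamma)/\sigma$ as $b\to\infty$ by monotone convergence. As $\theta^\gamma\rho<1$, we get $e_i\leq\rho'e_{i-1}+O(1)$ for some $\rho'<1$. So the $e_i$ are bounded. The exponential variables above then have bounded means, and hence $\E V_i(1)=O(1)$ uniformly in $i$.

Let $d\geq1$ be the least integer with $\theta^{d-1}>X^\beta$. The rivals of the root with mark above $t$ have total expected cost $\E\sum V_d=O(t^{1-\beta})$. For a large enough constant $t$, this total is at most $2^{-\beta}$ with probability at least $\frac12$. Independently, with probability $e^{-pt}$, the root has no other rivals. So with probability at least $c=e^{-pt}/2$ there is a plan of length $d$ and cost at most $2^{-\beta}$.

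Delete from this plan the man-nodes of mark above $X$, with their descendants. Nothing remains of generation $d$, because $\theta^{d-1}X^{-\beta}>1$. We are thus left with a finite plan with cutoff $X$. The cost bound shows that it has at most $X^\beta$ man-nodes, and hence at most $X^\beta$ non-root woman-nodes. It also gives $\sum h^\beta\leq2^{-\beta}$. So $\max h\leq\frac12$, and H\"older's inequality yields $\sum h\leq(X^\beta)^{1-\gamma}=X^{\beta-1}$.
\end{proof}

A search for such a plan with cutoff $R$ could run through the entire market. We therefore raise the cutoff in stages. Set
\[
J=\lceil(\log n)^{2/3}\rceil,\qquad L=R^{1/J},\qquad X_j=L^j,\qquad K=\lceil\log^2n\rceil,\qquad Y=\frac{\log^6n}{R}.
\]
Stage $1$ uses the box $(X_1,1)$, and stage $j\geq2$ uses the box $(X_j,K/X_{j-1})$. All trials have depth $D=\lceil C\log(2+KL)\rceil+1$. Since $\log L=\Theta((\log n)^{1/3})$, we have $\Delta^D=n^{o(1)}$.

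A trial in stage $j$, from a woman of mark $y$, {\it succeeds} if it is not aborted and its tree contains a plan as in Lemma~\ref{small} with $X=X_j$. This can be decided by dynamic programming on the tree. To {\it adopt} the plan is to add each of its men, paired with his chosen option, to $\nu$. The full procedure is Algorithm~\ref{alg}. It fails if a step cannot be completed, or if the data revealed during the stages contradict the upper bound in (D1).

\begin{algorithm}[t]
1. (Stage $1$.) Run trials from fresh women, with mark $1$, until $k$ have succeeded, using at most $k\log n$ trials. Put the successful roots in $Z$ and adopt their plans.\\
2. \For{stage $j=2,\ldots,J$}{
List the non-shield men $m$ who have an edge $(m,w)$ with $x_{mw}\leq X_j$ and $y_{mw}<h_w$. Let $t_m$ be the least such $x_{mw}$. Expose all listed men.\\
\For{each listed man $m$, and $i=1,\ldots,K$ until the first success}{
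Reveal the reserved pairs $(m,w)$ with $x_{mw}<t_m$ and $\frac{i-1}{t_m}<y_{mw}\leq\frac i{t_m}$.\\
If one of them has $w$ fresh, run a trial from one such $w$ with mark $y_{mw}$.\\
If it succeeds, add $(m,w)$ to $\nu$ and adopt the plan.
}
}
3. Call $(m,w)$ {\it admissible} if $w\notin Z$, $x_{mw}\leq R$, and one of the following holds:\\
\quad a. $(m,w)\in\nu$;\\
\quad b. $(m,w)$ is an edge and $y_{mw}\leq h_w+Y$;\\
\quad c. $(m,w)$ is reserved, $m$ is not a shield man, and $h_w<y_{mw}\leq h_w+Y$.\\
4. Run man-proposing deferred acceptance on the admissible pairs. Fail if a man exhausts his list. Otherwise return the resulting matching $\mu$.
\caption{ShieldGS}\label{alg}
\end{algorithm}

\begin{lemma}\label{shield}
Whp, Steps 1 and 2 produce a shield that is closed up to $R$, expose at most $n^{1-\epsilon}$ agents, and satisfy $\sum_wh_w\leq n^{1-\epsilon}/R$.
\end{lemma}

\begin{proof}
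We first show that, barring failure, the shield is closed up to $X_j$ after stage $j$. A woman added in stage $j$ satisfies \eqref{closed}, because the plan contains all her rivals. Now consider an edge at an older shield woman $w$ with $y_{mw}<h_w$ and $x_{mw}\leq X_j$. If $x_{mw}\leq X_{j-1}$, it was handled earlier. Otherwise, either $m$ was already a shield man and $x_{m\nu(m)}<X_{j-1}$, or he is listed and receives a partner of score below $t_m\leq x_{mw}$. Listed men are exposed before any trial of the stage, so no agent is used twice. Note also that $X_{j-1}<t_m\leq X_j$. Hence the roots of the trials have marks at most $K/X_{j-1}<\frac12$, as required.

Next we bound the size. Let $\Phi_j$ be the sum of $1+X_jh_w$ over the shield women after stage $j$. By \eqref{good}, a plan whose root has mark $y$ contributes at most $4\max(1,X_jy)^\beta$, the root included. Thus $\Phi_1\leq4kL^\beta$. In stage $j\geq2$, a listed man causes a contribution of at most $4(KX_j/t_m)^\beta$. By (D1), the number of listed men with $t_m\leq2^iX_{j-1}$ is $O(2^i\Phi_{j-1}\log n)$. Since $\beta>1$,
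\[
\Phi_j\leq L\Phi_{j-1}+\sum_{i\geq1}O(2^i\Phi_{j-1}\log n)\,(2^{1-i}KL)^\beta
=O(K^\beta\log n)\,L^\beta\Phi_{j-1}.
\]
Now $(\log n)^{O(J)}=n^{o(1)}$, so every $\Phi_j$ is at most $kR^\beta n^{o(1)}\leq n^{1-2\epsilon}$. This gives the bound on $\sum h_w$. It also shows that at all times the number of listed men, of trials and of exposed agents is at most $n^{1-2\epsilon+o(1)}$.

Lemma~\ref{couple} therefore applies to every trial. With Lemma~\ref{small}, it shows that each trial succeeds with conditional probability at least $c/2$. So Step 1 is completed whp.

Finally, consider the $i$-th attempt for a listed man $m$. At least $n/2$ women are fresh and have an unrevealed pair with $m$. Each of them independently forms a reserved pair of the required kind with conditional probability at least $\delta/n$. So the attempt succeeds with conditional probability at least $(1-e^{-\delta/2})c/2$. All $K$ attempts fail with probability $e^{-\Omega(\log^2n)}$, and a union bound over the men finishes the proof.
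\end{proof}

We now prove two properties of the last step: its output is socially stable, and whp it does not fail.

\begin{theorem}\label{correct}
In Step 4 no shield man $m$ is rejected by $\nu(m)$. If ShieldGS returns a matching, then this matching is socially stable.
\end{theorem}

\begin{proof}
Consider the first time that a shield man $m$ is rejected by $w=\nu(m)$. She has a proposal from some $m'$ with $y_{m'w}<h_w$. An admissible pair with this property is an edge. By \eqref{closed}, $m'$ is a shield man who prefers $\nu(m')$ to $w$. So he was rejected by $\nu(m')$ earlier, a contradiction.

Suppose that $\mu$ is returned. It matches all men, and hence all women outside $Z$. Let $(m,w)$ be an edge with $x_{mw}<x_m$, so that $x_{mw}\leq R$. If $w\in Z$, then \eqref{closed} and the first part give $x_m\leq x_{m\nu(m)}<x_{mw}$, which is impossible. So $w\notin Z$. If the edge is admissible, then $w$ rejected $m$ for a better partner. If it is not, then $y_{mw}>h_w+Y\geq y_w$. In neither case does the edge block.
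\end{proof}

\begin{theorem}\label{exist}
For every fixed $0<a<(1-\kappa)\alpha$, whp ShieldGS returns a socially stable matching that matches all men and has $r_M=n^{a+o(1)}$ and $r_W=n^{1-a+o(1)}$.
\end{theorem}

\begin{proof}
Condition on a run of Steps 1 and 2 as in Lemma~\ref{shield}. We run Step 4 in continuous time. Each man has a pointer, initially at $0$. One free man at a time moves his pointer at unit speed, and he proposes whenever it reaches the score $x_{mw}$ of an admissible pair. Hidden pairs are revealed only by such proposals. Time is the sum of the pointers, and the run fails if a pointer reaches $R$.

All that we know about a hidden pair is that it avoids some set of outcomes with $x\leq R$, and this set has probability at most $\frac12$. On the remaining outcomes its conditional density is therefore between one and two times its original density. We stop the run if the revealed pairs contradict the upper bound in (D1), which whp does not happen. So every agent is in $O(R)$ revealed pairs. Put
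\[
T=\frac{nR}{\log^4n},\qquad y_0=\frac{\log^3n}R .
\]

{\it The run ends before time $T$.} While it lasts, some woman outside $Z$ has had no proposal. Fix a woman $w\notin Z$. Until her first proposal, only $O(n^{1-\epsilon})$ men are exposed or have a revealed pair with her. Their pointers account for at most $T/2$ time. Whenever any other man moves, $w$ receives a proposal of type (c) at rate at least $\delta Y/n$. So she reaches time $T$ without a proposal with probability at most $e^{-\delta YT/(2n)}=e^{-(\delta/2)\log^2n}$. A union bound over $w$ proves the claim.

{\it No pointer reaches $R$.} Call a woman {\it clean} if, at the start of Step 4, she is unexposed and is in no revealed unreserved pair with $y\leq y_0$. By (D1), all but $n^{1-\epsilon+o(1)}$ women are clean. Call a proposal {\it low} if it goes to a clean woman and has $y\leq y_0$. A given clean woman receives low proposals at rate at most $2y_0/n$. So the expected number of low proposals before time $T$ is $O(n/\log n)$, and whp there are fewer than $n/4$. For the rest of the argument, stop the run at time $T$ or when there have been $n/4$ low proposals.

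Shield men do not reach $R$, by Theorem~\ref{correct}. Fix any other man $m$. His reserved pairs were not examined in Step 2. Whenever he moves, at least $n/2$ clean women have had no low proposal and have a hidden pair with him. So, at rate at least $\delta y_0/2$, he makes a low proposal that is the first one received by its recipient. Call this a {\it catch}.

After a catch he is accepted, and only another low proposal to the same woman can displace him. This happens with conditional probability at most $2y_0T/n\leq\frac12$. Hence he makes more than $K$ catches with probability at most $2^{-K}$. On the other hand, $Ry_0=\log^3n$, so the probability that his pointer reaches $R$ with at most $K$ catches is $e^{-\Omega(\log^3n)}$. A union bound over $m$ shows that whp Step 4 does not fail.

In the output, $x_m\leq R$ for all men, and the matched women have average score at most $Y+\frac1n\sum_wh_w\leq2Y$. By (D1), $r_M=O(R)$ and $r_W=O(n\log^6n/R)$. The first part of Lemma~\ref{product} gives the corresponding lower bounds.
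\end{proof}

\section{Impossibility Results and the Phase Transition}\label{sec:imposs}

We now show that no socially stable matching does better for the women. In this section no pairs are reserved, so $\sigma=1$. Fix $\gamma\in(\alpha,1)$, so that $\rho>1$.

We study the sum of $y_w^\beta$ over all women. The first lemma says that, on the tree, every plan amplifies this sum. The second finds many disjoint copies of this situation next to {\it every} small set of women. Applied to the scale that contributes most to the sum, they show that this scale must contain many women.

\begin{lemma}\label{large}
There is a constant $C$ such that for every $A\geq2$ there is an integer $d\leq C\log A$ with the following property. If the root of $\T$ is a man-node of mark $t$, then with probability at least $\frac14$, every plan of length $d$ with cutoff $X=A^Ct$ satisfies
\[
\sum y^\beta\geq At^{-\beta},
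\]
where the sum is over the marks of its woman-nodes in generation $d$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\frac14)$ and $\theta$ with $1<\theta<(1-\eta)\rho$. For $y>0$ and $z\in(0,\infty]$, take a Poisson process of intensity $(1-\eta)py$ on $(0,z)$. Let $S_z(y)$ be the sum of $(\zeta/\xi)^\beta$ over its points $\xi$, where the $\zeta$ are independent exponentials of mean $1$. Define
\[
g(z)=\int_0^\infty\Pr(S_z(y)\leq1)\,dy .
\]
The number of terms exceeding $1$ is Poisson with mean proportional to $y$, so $g(z)$ is finite. As $z\to\infty$ it decreases to $g(\infty)$, by dominated convergence. Lemma~\ref{stable} gives $g(\infty)=1/((1-\eta)\rho)$. So we can fix $z_0\geq1$ with $g(z_0)\leq1/\theta$. Put $B=z_0/\eta$.

Let $V_i(x)$ be the infimum of the sum in the lemma over plans of length $i$ with cutoff $X$, rooted at a man-node of mark $x$. We claim that
\begin{equation}\label{induct}
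\Pr(V_i(x)>v)\geq(1-\eta)\exp\bigl(-xv^\gamma/\theta^{i-1}\bigr)\qquad\text{for all $v>0$ and $x\leq X/B^{i-1}$.}
\end{equation}
For $i=1$ the left side equals $e^{-xv^\gamma}$, since the least mark of an option is exponential with rate $x$.

Assume \eqref{induct} for $i$, and write $X'=X/B^{i-1}$ and $\ell=\theta^{i-1}$. For $\xi\leq X'$, the variable $V_i(\xi)$ stochastically dominates a variable that equals $(\ell\zeta/\xi)^\beta$ with probability $1-\eta$, and $0$ otherwise. So the sum of $V_i$ over the rivals of a woman-node of mark $y$ dominates $\ell^\beta S_{X'}(y)$. Consequently
\[
\Pr(V_{i+1}(x)>v)\geq e^{-xF(v)},\qquad
F(v)=\int_0^\infty\Pr\bigl(\ell^\beta S_{X'}(y)\leq v\bigr)\,dy
=\frac{v^\gamma}\ell\;g\Bigl(\frac{X'v^\gamma}\ell\Bigr).
\]
The last equality follows by multiplying the points $\xi$ by $v^\gamma/\ell$.

If $X'v^\gamma/\ell\geq z_0$, then $F(v)\leq v^\gamma/(\ell\theta)$. For smaller $v$, the monotonicity of $F$ gives $F(v)\leq z_0/X'$. For $x\leq X'/B$ we therefore have $xF(v)\leq xv^\gamma/\theta^i+\eta$ in both cases. As $e^{-\eta}\geq1-\eta$, this proves \eqref{induct} for $i+1$.

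Let $d$ be the least integer with $\theta^{d-1}\geq A^\gamma$. Take $C$ so large that $d\leq C\log A$ and $B^{d-1}\leq A^C$. Then \eqref{induct}, with $x=t$ and $v=At^{-\beta}$, gives probability at least $\frac34e^{-1}>\frac14$.
\end{proof}

Apply the lemma with $A=(\log n)^{2\beta+2}$, so that $d=O(\log\log n)$. Call $b\in\{1,\frac12,\frac14,\ldots\}$ a {\it scale} if $b\geq(k/2n)^\gamma$. Given a scale $b$, put $t=\log^2n/b$ and $X=A^Ct$. Note that $X\leq n^{\gamma+o(1)}$.

For a set $U$ of women, a {\it witness} is a tree of options and rivals of depth $2d-1$, in the market with $U$ deleted and for the box $(X,b)$, such that:
\begin{enumerate}
\item[(i)] its nodes are distinct agents, and it contains all options and rivals of its nodes above the last level;
\item[(ii)] its root is a man $m$, with mark $t$, who has an edge $(m,w)$ with $w\in U$, $x_{mw}\leq t$ and $y_{mw}<b$;
\item[(iii)] every plan of length $d$ in it has $\sum y^\beta\geq b^\beta\log^2n$ in generation $d$.
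\end{enumerate}

\begin{lemma}\label{witness}
Fix $\epsilon\in(0,1-\kappa)$. Whp, for every scale $b$ and every set $U$ of women with $1\leq|U|\leq n^{1-\epsilon}$, there are $2|U|$ witnesses with pairwise disjoint sets of agents.
\end{lemma}

\begin{proof}
Fix $b$ and $U$, and put $u=|U|$. Each man independently has an edge as in (ii) with probability
\[
1-\bigl(1-p\log^2n/n\bigr)^u\geq\frac{pu\log^2n}{2n}.
\]
So, except with probability $e^{-\Omega(u\log^2n)}$, there are at least $q=\lfloor\frac14pu\log^2n\rfloor$ such men. Choose $q$ of them in a uniformly random order. They form a uniformly random sequence of distinct men, independent of all pairs that avoid $U$.

Delete $U$, and reveal these men one by one. From each one who is fresh, run a trial with mark $t$, horizon $X$, box $(X,b)$ and depth $2d-1$. Here $Xb=(\log n)^{O(1)}$, so $\Delta^{2d-1}=n^{o(1)}$. In total, at most $n^{1-\epsilon+o(1)}$ agents are exposed.

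As long as no exposed agent violates the upper bound in (D1), the next man is fresh with conditional probability $1-o(1)$, and Lemma~\ref{couple} applies with $\epsilon/2$. Deleting the options of mark above $b$ only removes plans, and $At^{-\beta}=b^\beta\log^2n$. By Lemma~\ref{large}, each man thus yields a witness with conditional probability at least $\frac15$. Witnesses from different trials are disjoint.

It follows that the probability that (D1) holds and fewer than $2u$ witnesses are found is $e^{-\Omega(u\log^2n)}$. There are $O(\log n)$ scales and at most $(2n)^u$ sets of size $u$, so a union bound completes the proof.
\end{proof}

\begin{theorem}\label{imposs}
Fix $\gamma\in(\alpha,1)$ and $\epsilon\in(0,1-\kappa)$. Whp, in every socially stable matching more than $n^{1-\epsilon}$ women have $y_w\geq(k/2n)^\gamma$. Consequently, whp every socially stable matching has $r_W\geq n^{1-(1-\kappa)\alpha-o(1)}$.
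\end{theorem}

\begin{proof}
Assume the conclusion of Lemma~\ref{witness}, and let $\mu$ be socially stable. Let $N(b)$ be the number of women with $y_w\geq b$. Choose $b\in\{1,\frac12,\frac14,\ldots\}$ to maximize $N(b)b^\beta$. At least $k$ women are single, so $N(b)b^\beta\geq N(1)\geq k$. Since $N(b)\leq2n$, this shows that $b$ is a scale.

Let $U=\{w:y_w\geq b\}$ and $u=|U|$. By the choice of $b$, each dyadic range of scores contributes $O(ub^\beta)$ to $\sum_wy_w^\beta$. The women with $y_w\leq1/n$ contribute $o(1)$ in total. Hence
\begin{equation}\label{total}
\sum_{w\in W}y_w^\beta=O(ub^\beta\log n).
\end{equation}

Suppose that $u\leq n^{1-\epsilon}$, and take $2u$ disjoint witnesses. Only $u$ men can be matched into $U$, so at least $u$ of the witnesses contain no such man. We claim that $\mu$ determines a plan of length $d$ in each of them.

The root has an edge to a woman of $U$ who prefers him to her situation in $\mu$. Since this edge does not block, he is matched with a score below his mark $t$. Now let $m$ be any man of the witness who is matched with a score below his mark. His partner $w$ is outside $U$, so $y_w<b$. She is therefore one of his options, and her mark is $y_w$. We choose this option. Each rival $m'$ of $w$ has an edge to her, and she prefers him to $m$. So $m'$ is matched with a score below $x_{m'w}$, which is his mark. The claim follows by induction on the generation.

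The women in generation $d$ of these $u$ plans are all distinct. By (iii),
\[
\sum_{w\in W}y_w^\beta\geq ub^\beta\log^2n,
\]
which contradicts \eqref{total} for large $n$. Thus $u>n^{1-\epsilon}$, proving the first statement.

By Lemma~\ref{product}, only $k+O(\log n)=o(n^{1-\epsilon})$ women are single. By (D1), every matched woman in $U$ has rank $\Omega(n(k/n)^\gamma)$. So $r_W\geq n^{1-(1-\kappa)\gamma-\epsilon-o(1)}$. The second statement follows because $\gamma-\alpha$ and $\epsilon$ can be arbitrarily small.
\end{proof}

\noindent{\em Proof of Theorem~\ref{main}:}
By Lemma~\ref{product}, whp the two coordinates of every point in the set add up to $1+o(1)$. The first coordinate is nonnegative. By Theorem~\ref{imposs}, the second is at least $1-(1-\kappa)\alpha-o(1)$. So every point is close to the segment. Conversely, apply Theorem~\ref{exist} to a fine finite grid of values of $a$. It shows that whp every point of the segment is close to a point of the set.\hfill\qed

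Since $\alpha=\frac12$ exactly when $p=2/\pi$, we obtain the phase transition.

\begin{corollary}\label{phase}
Let $1\leq k=n^{o(1)}$. The following hold whp.
\begin{enumerate}
\item If $p>2/\pi$, every socially stable matching has $r_W/r_M\geq n^{1-2\alpha-o(1)}$, where $1-2\alpha>0$.
\item If $p<2/\pi$, some socially stable matching has $r_M/r_W\geq n^{2\alpha-1-o(1)}$, where $2\alpha-1>0$.
\item The minimum of $r_M+r_W$ over socially stable matchings is $n^{\max\{1/2,\,1-\alpha\}+o(1)}$.
\end{enumerate}
\end{corollary}

By Lemma~\ref{product}, every matching of all the men has $r_M+r_W\geq n^{1/2-o(1)}$, whether or not it is socially stable. So for $k=n^{o(1)}$ and $p\leq2/\pi$, social stability costs only a factor $n^{o(1)}$ in total rank. For larger $p$ it costs a factor $n^{1/2-\alpha+o(1)}$.

\paragraph{Example}
The table gives the exponent $1-\alpha$ of the best average rank for the women when there is one extra woman. The values are rounded, and the first column is ordinary stability~\cite{AKL}.
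\begin{center}
\begin{tabular}{c|cccccc}
$p$&$1$&$0.99$&$0.9$&$2/\pi$&$0.5$&$0.3$\\\hline
$1-\alpha$&$1$&$0.92$&$0.75$&$0.5$&$0.40$&$0.25$
\end{tabular}
\end{center}

\section{Conclusions and Future Work}

We determined, up to factors $n^{o(1)}$, the average ranks that socially stable matchings attain in unbalanced markets with uniformly random preferences and an independent social graph of constant density. The answer is governed by the equation $\sin(\pi\alpha)/(\pi\alpha)=p$. Every interior point of the resulting segment is reached by an explicit procedure: it builds a shield of sublinear size around the single women and then runs deferred acceptance once.

Our results do not identify the subpolynomial factors. In particular, we do not know how quickly $p$ must tend to $1$ for the ranks $\log n$ and $n/\log n$ of ordinary stability to reappear. It would also be interesting to allow preferences with a common quality component, as in~\cite{ABZ}, or a social graph that is correlated with the preferences. Finally, our construction needs to know the social graph. How much of the gain remains when the clearinghouse sees only part of it?

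\end{document}
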